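\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Et}{\widetilde{\mathrm{E}}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\R}{\mathbb{R}}

\title{\Large A Short Proof of Identifiability for Mixtures of Temporal
Exponential-Family Random Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of temporal exponential-family random graph models group the nodes of a
changing network by how their ties form and dissolve. The groups can be interpreted
only if the model determines its parameters. We give a short, self-contained proof of
the generic identifiability theorem of Lee, Xue and Hunter. It compares the
expectations of three products of edge variables and applies the pigeonhole principle,
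with no tensor decomposition, determinant, matrix inversion or induction. The same
argument covers ordinary stochastic block models and edge probabilities that depend on
the previous network. For $K$ communities it needs $2K$ nodes instead of about
$K^4/16$, and it places no bound on the number of network parameters. We also make
explicit a nondegeneracy condition on the network statistics. Every model built from
the statistics of Lee, Xue and Hunter satisfies it, and without some such condition
the theorem is false.
\end{abstract}

\section{Introduction}

In many networks, what sets one group of nodes apart from another is how long its ties
last. Discrete time exponential-family random graph models (ERGMs) describe such
behavior through the law of each network given its predecessor; the main examples are
the TERGM of \citet{hanneke} and the separable TERGM (STERGM) of \citet{krivitsky}.
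\citet{lee} give each node a latent community and let the parameters depend on these
communities. Their Theorem~1 states that the resulting mixture is generically
identifiable.

Identifiability is well understood for the stochastic block model (SBM).
\citet{amr09,amr11} establish it through the theorem of \citet{kruskal} on three-way
arrays, and \citet{lee} present their result as an extension of this work, with the
same bound on the number of nodes. Shorter proofs use stars and double stars.
\citet{celisse} need only $2K$ nodes. They recover the expected degrees of the
communities as the roots of a Hankel determinant and then invert Vandermonde matrices.
\citet{gunderson} use matrix pencils for the same purpose. In graph limit theory,
\citet{spencer} and \citet[Theorem~11]{gkp} show that a block model with distinct
degrees is determined, even among all graphons, by small subgraph densities. The latter
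authors use polynomials in the degree and $2K+1$ nodes. These are the simplest proofs
we know for the SBM.

The star arguments just cited rely on the edges at a node being identically
distributed, so that their products estimate powers of one degree. In a temporal model
this fails, since the law of each edge depends on the previous network. The edges at a
node then form a general mixture of Bernoulli products. \citet{tahmasebi} identify such
a mixture from $2K-1$ coordinates that separate its components, by an induction on $K$
with two cases. Multiplying shifted binary variables so as to cancel chosen components
is the basic device of their proof. It also appears in \citet[Proposition~3]{amr11}
and \citet{xu}.

Our proof borrows this device, and its last step is the double-star step of
\citet{celisse}, in the product form used by \citet{gkp}. The simplification lies in
the step that matches the communities of two parameter values. We write down $K$
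factors that cancel the $K$ communities of a competing parameter value. A single
expectation shows that they also cancel the $K$ true communities, and counting shows
that they cancel one each. This observation replaces both the moment problem in the SBM
proofs and the induction for Bernoulli products. No earlier result is used in the
proof.

Section~\ref{sec:method} describes the model and states the theorem.
Section~\ref{sec:app} applies it to the TERGM and STERGM mixtures of \citet{lee}. The
proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Mixtures of discrete time ERGMs}

We consider undirected networks on the nodes $1,\dots,n$. A dyad is a pair
$e=\{i,j\}$ of distinct nodes, and we say that it is a dyad \emph{at} $i$ and at $j$.
Write $y$ for the network at time $t-1$ and $Y=(Y_e)$ for the network at time $t$. A
discrete time ERGM has $\pr(Y=x\mid y)\propto\exp\{\theta'g(x,y)\}$, where $g$ takes
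values in $\R^p$. As in \citet{lee}, $g$ is assumed to make the dyads independent given
$y$. The change in $g(x,y)$ when $x_e$ is switched from $0$ to $1$ is then a vector
$\Delta_e(y)\in\R^p$ that does not depend on $x$. We call it the change statistic. The
log-odds of $Y_e=1$ equal $\theta'\Delta_e(y)$.

In the mixture model, the labels $Z_1,\dots,Z_n\in\{1,\dots,K\}$ are independent with
$\pr(Z_i=k)=\pi_k$. Given the labels and $y$, the dyads are independent, and
\begin{equation}\label{mix}
\pr(Y_e=1\mid Z,y)=p_{Z_iZ_j}(e,y),\qquad e=\{i,j\},
\end{equation}
where
\begin{equation}\label{logit}
p_{kl}(e,y)=\Lambda\bigl(\theta_{kl}'\Delta_e(y)\bigr),\qquad
\Lambda(s)=1/(1+\exp(-s)).
\end{equation}
Averaging over the labels gives the transition law in equation~(8) of \citet{lee}.
There are two parameterizations. In the \emph{unrestricted} one, the vectors
$\theta_{kl}=\theta_{lk}\in\R^p$ are free. With $p=1$ and $\Delta_e\equiv1$ this is the
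SBM with free probabilities $p_{kl}$. In the \emph{additive} one,
$\theta_{kl}=\theta_k+\theta_l$ with $\theta_1,\dots,\theta_K\in\R^p$.

\citet{lee} list four statistics: density, stability, formation and persistence. Their
change statistics are, respectively,
\begin{equation}\label{four}
1,\qquad 2y_e-1,\qquad 1-y_e,\qquad y_e .
\end{equation}
Their two examples are additive.

\bigskip
\noindent\textbf{Example 1}: The TERGM with a stability parameter has
$\theta_k=\theta_k^s$ and $\Delta_e(y)=2y_e-1$.

\bigskip
\noindent\textbf{Example 2}: The STERGM with formation and persistence parameters has
$\theta_k=(\theta_k^f,\theta_k^p)'$ and $\Delta_e(y)=(1-y_e,\,y_e)'$.

\subsection{Parameter identifiability}

A quantity is \emph{identifiable} at a parameter value if every parameter value with
the same transition law gives the same quantity, after a permutation of the community
labels. It is \emph{generically identifiable} if this holds outside a set of Lebesgue
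measure zero in the parameterization at hand. The competing value is not required to be
generic.

Theorem~1 of \citet{lee} asserts that the $\pi_k$ and $p_{kl}$ are generically
identifiable when
\begin{equation}\label{old}
n^{1/2}\ge K-1+
\begin{cases}(K+2)^2/4,& K\text{ even},\\ (K+1)(K+3)/4,& K\text{ odd},\end{cases}
\end{equation}
and that the $\theta_k$ are too if, in addition, $p\le\lfloor (K+1)/2\rfloor$.

That statement leaves the requirements on $g$ implicit, so we spell them out. Let
$L\subseteq\R^p$ be the span of all the change statistics $\Delta_e(y)$. Call a network
$y$ \emph{regular} if $\Delta_e(y)\neq0$ for every dyad $e$. Call the model
\emph{nondegenerate} if a regular network exists and the change statistics at regular
networks already span $L$.

\begin{theorem}\label{main}
Let $n\ge2K$ and let the model be nondegenerate. In either parameterization, the
proportions $\pi_k$ and all the edge probabilities $p_{kl}(e,y)$ are generically
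identifiable, up to one permutation of the labels common to all $e$ and $y$. If
$L=\R^p$, the same holds for the network parameters $\theta_{kl}$, and in the additive
case for the $\theta_k$, whatever the value of $p$.
\end{theorem}

The right side of \eqref{old} is at least $K+1$, so \eqref{old} gives
$n\ge(K+1)^2\ge2K$. Theorem~\ref{main} thus yields both assertions of \citet{lee} under
weaker conditions on $n$ and $p$.

\bigskip
\noindent\textbf{Remark 1}: Every model built from the statistics \eqref{four} is
nondegenerate. Indeed, $\Delta_e(y)=\delta(y_e)$ for a fixed function $\delta$, and
each nonzero value $\delta(s)$ is attained at the regular network whose dyads are all
in state $s$. A model containing density or stability is also nondegenerate, whatever
other statistics it contains, because all networks are then regular. Examples~1 and~2
have $L=\R^p$.

\bigskip
\noindent\textbf{Remark 2}: Neither condition on $g$ can simply be dropped, even under
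the inequalities of \citet{lee}. If $K\ge2$ and $g(x,y)=x_{\{1,2\}}$, the law depends
only on the number $\sum_{k,l}\pi_k\pi_l\Lambda(\theta_k+\theta_l)$. Any other $\pi$
reproduces this number after a common shift of the $\theta_k$, so $\pi$ is not
identifiable. If $L\ne\R^p$, adding a vector orthogonal to $L$ to all the $\theta_k$
leaves the law unchanged. This happens when density, formation and persistence are used
together, although $p=3\le\lfloor(K+1)/2\rfloor$ for $K\ge5$.

\bigskip
Theorem~\ref{main} rests on a statement about one transition. Fix $y$, drop it from the
notation, and put
\[
r_k(e)=\sum_{l=1}^K\pi_l\,p_{kl}(e).
\]
Because $p_{kl}=p_{lk}$, this is the probability that $Y_e=1$ given that one specified
endpoint of $e$, either one, has label $k$.

\begin{proposition}\label{one}
Let $n\ge2K$, and consider model \eqref{mix} with arbitrary probabilities
$p_{kl}(e)=p_{lk}(e)\in[0,1]$. Suppose that all $\pi_k>0$ and that
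\begin{equation}\label{sep}
r_1(e),\dots,r_K(e)\ \text{ are distinct for each dyad } e .
\end{equation}
If $(\tilde\pi,\tilde p)$ is any parameter value of this model that gives $Y$ the same
distribution as $(\pi,p)$, then the two differ only by a permutation of the labels.
\end{proposition}

\section{Applications to TERGM and STERGM Mixtures}\label{sec:app}

In the additive parameterization, condition \eqref{sep} is explicit. We have
\begin{equation}\label{mono}
r_k(e)=F_e\bigl(\theta_k'\Delta_e(y)\bigr),\qquad
F_e(s)=\sum_l\pi_l\,\Lambda\bigl(s+\theta_l'\Delta_e(y)\bigr),
\end{equation}
and $F_e$ is strictly increasing and does not depend on $k$. So \eqref{sep} says that,
for each $e$, the $K$ numbers $\theta_k'\Delta_e(y)$ are distinct.
Proposition~\ref{one} then determines $\pi$ and the numbers
$\theta_k'\Delta_e(y)=\frac12\Lambda^{-1}(p_{kk}(e,y))$.

Let $n\ge2K$ and let all $\pi_k$ be positive. It follows that Example~1 is identifiable
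whenever the $\theta_k^s$ are distinct, already from the transition out of any one
network $y$. Example~2 is identifiable whenever the $\theta_k^f$ are distinct and the
$\theta_k^p$ are distinct, from the transition out of any one network that is neither
empty nor complete. Equal mixing proportions are allowed, so this covers the parameter
values of Models~1--4 in the simulations of \citet{lee}.

Theorem~\ref{main} also covers two of their fitted models that the original bounds
exclude. The trade networks have $n=58$ and $K=3$, where \eqref{old} asks for
$n\ge64$. The STERGM for the collaboration networks has $K=2$ and
$p=2>\lfloor(K+1)/2\rfloor$.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{one}}

Write $\Et$ and $\tilde r$ for the expectation and the quantities $r$ under the
competitor $(\tilde\pi,\tilde p)$. By assumption, $\E$ and $\Et$ agree on every
function of $Y$.

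Given $Z_i=k$, the variables $Y_e$ at node $i$ are independent with means $r_k(e)$,
since their other endpoints have independent labels. Hence, for distinct dyads
$e_1,\dots,e_s$ at $i$ and any constants $c_1,\dots,c_s$,
\begin{equation}\label{prod}
\E\Bigl[\,\prod_{a}(Y_{e_a}-c_a)\Bigm|Z_i=k\Bigr]=\prod_{a}\bigl(r_k(e_a)-c_a\bigr),
\end{equation}
and likewise for $\Et$ and $\tilde r$. Say that the factor $Y_e-c$ \emph{cancels}
community $k$ if $c=r_k(e)$. By \eqref{sep}, a factor cancels at most one community.
Using any $K-1$ distinct dyads $f_l$ $(l\neq k)$ at $i$, we can cancel all communities
but $k$:
\begin{equation}\label{ind}
D_{ik}=\prod_{l\ne k}\frac{Y_{f_l}-r_l(f_l)}{r_k(f_l)-r_l(f_l)}
\qquad\text{satisfies}\qquad
\E[D_{ik}\mid Z_i]=\mathbf 1(Z_i=k).
\end{equation}

\medskip
\noindent\emph{Step 1: matching the communities.}
Choose any distinct dyads $e_1,\dots,e_K$ at a node $i$, and put
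\[
N=\prod_{m=1}^K\bigl(Y_{e_m}-\tilde r_m(e_m)\bigr).
\]
Since $n-1\ge2K-1$, we can build $D_{ik}$ on other dyads at $i$. Under the competitor,
$ND_{ik}$ has mean zero given $Z_i=m$, because of the $m$th factor of $N$. This holds
for every $m$, so \eqref{prod} gives
\begin{equation}\label{key}
0=\Et[ND_{ik}]=\E[ND_{ik}]=\pi_k\prod_{m=1}^K\bigl(r_k(e_m)-\tilde r_m(e_m)\bigr),
\qquad k=1,\dots,K.
\end{equation}
Thus the $K$ factors of $N$ cancel all $K$ true communities. By counting, each factor
cancels exactly one, and different factors cancel different ones.

Let $\tau(m,e)$ be the community cancelled by $Y_e-\tilde r_m(e)$. Then $\tau(m,e_m)$
is the one community that the other $K-1$ factors miss, so it stays the same when only
$e_m$ is changed. Any two dyads at $i$ can be exchanged in this way, because $K-1$
further dyads at $i$ remain for the other factors ($n-3\ge K-1$ when $K\ge2$). So
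$\tau(m,e)$ is the same for any two dyads that share a node, and hence for all dyads.
Relabeling the competitor by the permutation $\tau$ gives $\tilde r_k(e)=r_k(e)$ for
all $k$ and $e$.

\medskip
\noindent\emph{Step 2: reading off the parameters.}
Now \eqref{ind} holds for $\Et$ too, with the same statistics $D_{ik}$. Given
$e=\{i,j\}$, build $D_{ik}$ and $D_{jl}$ on dyads leading to two disjoint sets of $K-1$
nodes outside $e$. This takes $2K$ nodes in all. Given $(Z_i,Z_j)$, the variables
$D_{ik}$, $Y_e$ and $D_{jl}$ are independent, so
\[
\E[D_{ik}]=\pi_k,\qquad \E[D_{ik}\,Y_e\,D_{jl}]=\pi_k\pi_l\,p_{kl}(e).
\]
The same formulas hold for the competitor. Hence $\tilde\pi=\pi$ and $\tilde p=p$. \qed

\bigskip
\noindent\textbf{Remark 3}: For the SBM, where nothing depends on $e$, Step~1 ends at
\eqref{key}: the $K$ distinct numbers $r_k$ all occur among the $K$ numbers
$\tilde r_m$. That one line does the work of the Hankel determinant of \citet{celisse}.

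\subsection*{Proof of Theorem~\ref{main}}

We first discard a null set. Fix a regular $y$, a dyad $e$ and labels $k\ne m$, and let
all entries of $\pi$ be positive. In the additive case, \eqref{mono} shows that
$r_k(e)=r_m(e)$ only on the hyperplane $(\theta_k-\theta_m)'\Delta_e(y)=0$. In the
unrestricted case, $r_k(e)$ is strictly increasing in $\theta_{kk}'\Delta_e(y)$, while
$r_m(e)$ does not involve $\theta_{kk}$. With the other parameters fixed, equality
therefore confines $\theta_{kk}$ to a hyperplane. In both cases equality holds on a
null set, by Fubini's theorem, and there are finitely many choices of $y,e,k,m$. So,
outside a null set, the $\pi_k$ are positive and distinct and \eqref{sep} holds at
every regular $y$.

Take such a value $(\pi,\theta)$, and let $(\tilde\pi,\tilde\theta)$ have the same
transition law. For each regular $y$, Proposition~\ref{one} gives a permutation that
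matches the proportions and the edge probabilities at $y$. It is the same permutation
for all these $y$, since the $\pi_k$ are distinct. After relabeling, $\tilde\pi=\pi$,
and \eqref{logit} gives
\[
(\tilde\theta_{kl}-\theta_{kl})'\Delta_e(y)=0
\qquad\text{for all $k,l,e$ and all regular $y$.}
\]
By nondegeneracy, $\tilde\theta_{kl}-\theta_{kl}$ is orthogonal to $L$. Hence
$\tilde p_{kl}(e,y)=p_{kl}(e,y)$ for every $e$ and every $y$. If $L=\R^p$, then
$\tilde\theta_{kl}=\theta_{kl}$, and in the additive case
$\tilde\theta_k=\tilde\theta_{kk}/2=\theta_{kk}/2=\theta_k$. \qed

\begin{thebibliography}{99}

\bibitem[Allman et~al.(2009)]{amr09}
Allman, E.~S., Matias, C. \& Rhodes, J.~A. (2009), `Identifiability of parameters in
latent structure models with many observed variables', \emph{Annals of Statistics}
\textbf{37}, 3099--3132.

\bibitem[Allman et~al.(2011)]{amr11}
Allman, E.~S., Matias, C. \& Rhodes, J.~A. (2011), `Parameter identifiability in a
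class of random graph mixture models', \emph{Journal of Statistical Planning and
Inference} \textbf{141}, 1719--1736.

\bibitem[Celisse et~al.(2012)]{celisse}
Celisse, A., Daudin, J.-J. \& Pierre, L. (2012), `Consistency of maximum-likelihood and
variational estimators in the stochastic block model', \emph{Electronic Journal of
Statistics} \textbf{6}, 1847--1899.

\bibitem[Grzesik et~al.(2024)]{gkp}
Grzesik, A., Kr\'al', D. \& Pikhurko, O. (2024), `Forcing generalised quasirandom
graphs efficiently', \emph{Combinatorics, Probability and Computing} \textbf{33},
16--31. arXiv:2303.04041.

\bibitem[Gunderson et~al.(2024)]{gunderson}
Gunderson, L.~M., Bravo-Hermsdorff, G. \& Orbanz, P. (2024), `The graph pencil method:
mapping subgraph densities to stochastic block models', arXiv:2402.00188.

\bibitem[Hanneke et~al.(2010)]{hanneke}
Hanneke, S., Fu, W. \& Xing, E.~P. (2010), `Discrete temporal models of social
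networks', \emph{Electronic Journal of Statistics} \textbf{4}, 585--605.

\bibitem[Krivitsky \& Handcock(2014)]{krivitsky}
Krivitsky, P.~N. \& Handcock, M.~S. (2014), `A separable model for dynamic networks',
\emph{Journal of the Royal Statistical Society, Series B} \textbf{76}, 29--46.

\bibitem[Kruskal(1977)]{kruskal}
Kruskal, J.~B. (1977), `Three-way arrays: rank and uniqueness of trilinear
decompositions, with application to arithmetic complexity and statistics',
\emph{Linear Algebra and its Applications} \textbf{18}, 95--138.

\bibitem[Lee et~al.(2017)]{lee}
Lee, K.~H., Xue, L. \& Hunter, D.~R. (2017), `Model-based clustering of time-evolving
networks through temporal exponential-family random graph models', arXiv:1712.07325.

\bibitem[Spencer(2010)]{spencer}
Spencer, J. (2010), `Quasirandom multitype graphs', in \emph{An Irregular Mind}, Bolyai
Society Mathematical Studies 21, Springer.

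\bibitem[Tahmasebi et~al.(2018)]{tahmasebi}
Tahmasebi, B., Motahari, S.~A. \& Maddah-Ali, M.~A. (2018), `On the identifiability of
finite mixtures of finite product measures', arXiv:1807.05444.

\bibitem[Xu(2017)]{xu}
Xu, G. (2017), `Identifiability of restricted latent class models with binary
responses', \emph{Annals of Statistics} \textbf{45}, 675--707.

\end{thebibliography}

\end{document}
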